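# Exact Convex Hull Model for Single-Unit Commitment with a Pump Storage Unit: Polynomial Size at Low Inflow and a Sharp Inflow Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the single-unit commitment of a pump storage unit (PSU-1UC) over $T$ periods, with ramping, minimum run times, a reservoir and natural inflow. Unit limits are time-invariant, and costs are convex piecewise linear with a bounded number of time-invariant breakpoints. The linear programming (LP) model of Qu et al. is shown not to be exact. We construct an exact dynamic programming (DP) model and a convex hull model of size $T^{O(\nu+1)}$, where $\nu$ counts the instants at which the inflow may reverse the movement of the reservoir level during turbining. If the inflow never exceeds the minimum turbine flow, then $\nu=0$ and both models are polynomial. For a fixed plant with integer data and fixed $\nu$, size $O(T)$ suffices. Conversely, suppose that the turbine ramp limit is below the flow range and the reservoir data are part of the input. Then size $T^{\Omega(\nu)}$ is necessary in the worst case, for large $\nu$ and $T$ above a fixed power of $\nu$. Moreover, every constant inflow strictly between the turbine flow limits makes linear optimization strongly NP-hard.**

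***Index Terms*—Single-Unit Commitment, Convex Hull, Pump Storage Units, Extension Complexity**

## I. Introduction

Decomposition algorithms and convex hull pricing reduce unit commitment to single-unit commitment (1UC) problems. They require an exact algorithm for each unit, or an LP description of the convex hull of its schedules.

Both are available for a thermal unit. Ref. [2] gave a DP over the intervals in which the unit is on. Refs. [3], [4] obtained exact LP models by attaching a scaled dispatch polytope to every interval.

A reservoir couples these intervals. Without ramping, one can cut the horizon where the stock reaches a bound, as in lot sizing [5]. Ref. [6] obtained polynomial algorithms and formulations for warehouse problems with trading bounds and complementarity, but without ramping. Ref. [7] derived valid inequalities for a ramping unit with a fuel limit, and [8] described one-period hulls of storage units.

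For a pump storage unit (PSU) with ramping, Qu et al. [1] proposed a polynomial DP and an LP with $O(T^3)$ variables, stated to give the convex hull. That LP balances the reservoir between intervals only on average, and Section IV shows that its optimal value can be wrong. The closest later work is by Yang, Pan and Hesamzadeh [9], who condition each interval on its incoming and outgoing states. They obtain an exact hull of potentially exponential size, and a finite-grid LP with a discretization error. To our knowledge, no exact polynomial algorithm or polynomial-size hull has been established, even without inflow.

This paper supplies both and determines how much inflow they tolerate. Under the assumptions of Section II, where the number $\nu$ of critical boundaries is defined, the contributions are as follows.

i) We give an exact DP and an exact convex hull model of size $T^{O(\nu+1)}$. They are polynomial for the model of [1], and whenever the inflow is at most the minimum turbine flow. For a fixed plant with integer data and fixed $\nu$, the size drops to $O(T)$ (Propositions 2–4).

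ii) We prove that the exponent has the optimal order in $\nu$, for every unit whose turbine ramp limit is below its flow range and for sufficiently long horizons (Proposition 6).

iii) We classify all constant inflows. If the ramp limit is below the flow range and the inflow lies strictly between the turbine flow limits, linear optimization is strongly NP-hard and no polynomial-size hull exists. Every other case is polynomial (Proposition 7).

The LP construction follows [3], [4], [9], and the vertex analysis builds on [3], [5], [6]. The new step is a small set of reservoir volumes that loses nothing. The lower bounds use prime denominators as in [10], the lifting theorem of [11], and parity constraints on expanders as in [12], [13]. The new step there is their realization by one fixed PSU.

Section II states the model. Section III constructs the hull and proves the lower bounds. Section IV examines two examples, and Section V concludes.

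## II. MIP Model of the PSU-1UC

We state the mixed-integer program (MIP) in units of water, with $T\ge2$. Let $x_t=1$ if the PSU is turbining in period $t$ and $x_t=0$ if it is pumping. Put $x_0=0$ and $u_t=x_t(1-x_{t-1})$. The net release is $y_t=p_t+q_t$, where $p_t$ and $q_t$ are the turbining and pumping flows. As in [1], an *idle* period is a pumping period with zero flow.

A *run* of mode $m\in\{0,1\}$ is a maximal interval of $[1,T]$ on which $x_t=m$. *Boundary* $t$ is the end of period $t$, and $U_t$ is the reservoir volume there. The objective is

$$\min\sum_{t=1}^T\big(C_t^{up}u_t+C_t^{dn}(u_t+x_{t-1}-x_t)+\phi_t\big).\tag{1a}$$

The unit constraints, for each run $[t,k]$ of mode $m$, are

$$k-t+1\ge\tau_m\quad\text{if }x_{t-1}\ne m\text{ and }k<T,\tag{1b}$$

$$lx_s\le p_s\le hx_s,\qquad -Q(1-x_s)\le q_s\le0,\qquad s\in[t,k],\tag{1c}$$

$$|y_s-y_{s-1}|\le V_m,\qquad s\in[t+1,k],\tag{1d}$$

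$$|y_t|\le S_m,\qquad |y_k|\le D_m\ \text{ if }k<T,\tag{1e}$$

$$\phi_s\ge f_{s,m}(y_s),\qquad s\in[t,k].\tag{1f}$$

The reservoir constraints are

$$U_t=U_{t-1}+r_t-y_t,\tag{1g}$$

$$0\le U_t\le C\ \ (1\le t<T),\qquad U_0\in I_0,\qquad U_T\in I_T.\tag{1h}$$

Here $r_t\ge0$ is the inflow, and $I_0,I_T\subseteq[0,C]$ are closed intervals. All data are rational, with $0<l\le\min\{h,S_1,D_1\}$, $V_m>0$ and $Q,S_0,D_0\ge0$. A *unit* is a choice of the constants in (1b)–(1e).

The costs $f_{t,m}$ are convex and piecewise linear, and may vary with $t$. Let $B$ consist of all their breakpoints together with $0,l,h,S_1,D_1,-Q,-S_0,-D_0$. **We assume that $|B|$ is bounded by a constant.** For linear costs, $|B|\le8$. The data are called *integer* if $B$, $V_m$, $C$, $r_t$ and the endpoints of $I_0,I_T$ are integral.

Let $X$ be the set of feasible $(x,u,p,q,U,\phi)$. A *convex hull model* is a linear system that projects onto $\operatorname{conv}X$.

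If $V_1<h-l$, a boundary $t\in[1,T-1]$ is called *critical* unless

$$\max\{r_t,r_{t+1}\}\le l\qquad\text{or}\qquad\min\{r_t,r_{t+1}\}\ge h.$$

If $V_1\ge h-l$, the turbine constraints (1d) are redundant. We then delete them and call no boundary critical. In both cases, $\nu$ denotes the number of critical boundaries.

The model of [1] has $r_t=0$. Its two reservoir volumes have a constant sum, so their bounds reduce to one interval. It also leaves the volume after period $T$ unrestricted. The upper bounds below cover this convention if $I_T$ is enlarged and $T-1$ is counted as critical, which gives $\nu=1$.

## III. Convex Hull of the PSU-1UC Model

We first identify the volumes that can occur at a vertex and use them as DP states. The DP is then converted into a convex hull model, whose size is finally bounded from below.

### A. Dynamic Programming of the PSU-1UC Model

Add two dummy periods with $y_0=-U_0$, $y_{T+1}=U_T$ and no inflow. Then (1g) extends to them with $U_{-1}=U_{T+1}=0$. For an interval $I$, let $y(I)$ and $r(I)$ denote the sums over $I$.

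Fix $x$. Boundary $t$ is *linked* if a constraint (1d) joins periods $t$ and $t+1$. In particular, mode changes and the boundaries $-1,0,T,T+1$ are unlinked. A *checkpoint* is a boundary that is unlinked or critical.

Under (1c), the volume is monotone between consecutive checkpoints. This is clear for a single period and for pumping. On a longer turbining stretch, the inner boundaries are linked and not critical. Hence either all its inflows are at most $l$ or all are at least $h$, and $r_t-y_t$ keeps its sign. Consequently, **the volume bounds are needed only at checkpoints.**

For each period in $[1,T]$, choose an interval with endpoints in $B$ that respects (1c) and (1e) and on which $f_{t,x_t}$ is affine. Give the dummy periods the intervals $-I_0$ and $I_T$. The feasible vectors $y$ within these intervals form a polytope, called a *cell*. The cells cover all schedules, and the cost is affine on each cell.

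Let $\Lambda$ be the set of all numbers

$$b_1+\dots+b_T+iV_0+jV_1-e_0+e_T,\tag{2}$$

where $b_s\in B$, the integers $i,j$ satisfy $|i|,|j|\le T^2$, and each of $e_0,e_T$ is zero or an endpoint of $I_0,I_T$, respectively. Then $|\Lambda|=O(T^{|B|+3})$.

**Proposition 1:** One can enumerate sets $L_0,\dots,L_T$ of size $T^{O(\nu+1)}$ such that, at every vertex of every cell, $U_t\in L_t$ for all unlinked boundaries $t\in[0,T]$. If $\nu=0$, one can take $|L_t|=O(T|\Lambda|)$. If the data are also integer, one can take $L_t\subseteq\{0,1,\dots,C\}$.

**Proof:** Fix a vertex $y$. A *block* is a maximal interval of periods joined by tight ramp constraints, possibly a single period. A block is *free* if none of its flows is at an endpoint of its chosen interval.

A *hit* is one of the boundaries $-1,T+1$, or a checkpoint in $[1,T-1]$ with $U_t\in\{0,C\}$. Cut the horizon at all unlinked hits, and call the pieces *cycles*. Every block lies in one cycle.

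The hits strictly inside a cycle are linked checkpoints, so they are critical. They divide the cycle into at most $\nu+1$ segments $H_i$. Let $J_1,\dots,J_j$ be the free blocks of the cycle, and put $A_{ib}=|H_i\cap J_b|$.

The columns of $A$ are linearly independent. Otherwise, take $\theta\ne0$ with $A\theta=0$ and add $\pm\epsilon\theta_b$ to all flows of $J_b$. The total release in each segment is unchanged, and so is the volume at every hit. Tight ramp constraints stay tight, and no flow at an endpoint moves. Both perturbed vectors lie in the cell for small $\epsilon$, which is impossible at a vertex. In particular, $j\le\nu+1$.

Let $\delta_b$ be the first flow of $J_b$. Two flows in one block differ by a multiple $iV_m$ with $|i|<T$. Thus every interval $I$ in the cycle satisfies

$$y(I)\in\Lambda+\sum_b|I\cap J_b|\,\delta_b.\tag{3}$$

Applying (1g) and (3) to the segments gives

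$$\sum_bA_{ib}\delta_b=c_i+r(H_i)-\lambda_i,\qquad c_i\in\{0,\pm C\},\quad\lambda_i\in\Lambda.\tag{4}$$

Some $j$ of these equations form a nonsingular system. Hence $\delta$ is determined by $2j$ intervals and $j$ pairs $(c_i,\lambda_i)$. By (1g) and (3), any volume in the cycle is then determined by the first boundary of the cycle, the volume $0$ or $C$ there, and one more element of $\Lambda$. Enumerate these $(T|\Lambda|)^{O(\nu+1)}$ choices, and let $L_t$ contain the resulting values of $U_t$ that satisfy (1h).

Now let $\nu=0$. A cycle $(s,s']$ has at most one free block, and an unlinked boundary $t$ does not split it. Hence $(s,t]$ or $(t,s']$ meets no free block, and

$$U_t=c+r((s,t])-\lambda\qquad\text{or}\qquad U_t=c-r((t,s'])+\lambda\tag{5}$$

with $c\in\{0,C\}$ and $\lambda\in\Lambda$. There are $O(T|\Lambda|)$ such values, and they are integers for integer data. (Q.E.D.)

Put $N=\max_t|L_t|$. A DP state $(t,m,U)$ records a boundary $t$, the mode $m$ of the next run and a volume $U\in L_t$. For each run $[t,k]$ of mode $m$ allowed by (1b), and each $U\in L_{t-1}$ and $U'\in L_k$, create an arc

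$$a:\ (t-1,m,U)\longrightarrow(k,1-m,U').$$

Its dispatch polyhedron $\Pi_a=\{w:A_aw\le b_a\}$ has the variables $w=(y_s,U_s,\phi_s)_{s=t}^k$. It is defined by (1c)–(1h) on this run, with $U_{t-1}=U$ and $U_k=U'$. Arcs with empty $\Pi_a$ are deleted.

Let $c_a$ be the switching cost in period $t$ plus $\min_{\Pi_a}\sum_s\phi_s$. The Bellman equation is

$$\Omega(T,m,U)=0,\qquad\Omega(v)=\min_{a:\,v\to v'}\{c_a+\Omega(v')\}.\tag{6}$$

**Proposition 2:** The optimal value of (1) is the minimum of $\Omega(0,m,U)$ over $m\in\{0,1\}$ and $U\in L_0$. It is found by solving $O(T^2N^2)$ dispatch LPs. The total time is $T^{O(\nu+1)}$ times a polynomial in the input length.

**Proof:** A path from boundary $0$ to boundary $T$, with one point of $\Pi_a$ for each arc, is a feasible schedule, because consecutive runs share the same volume. Conversely, if (1) is feasible, its optimum is attained at a vertex of a cell. By Proposition 1, the runs of that vertex form a path. There are $O(T^2N^2)$ arcs, and the solutions of (4) have polynomial encoding length. (Q.E.D.)

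### B. Convex Hull Model of the PSU-1UC

Give each arc a weight $\zeta_a$ and a vector $w^a=(y^a_s,U^a_s,\phi^a_s)_s$. Write $m_a$, $t_a$ and $\bar U_a$ for its mode, first period and incoming volume, and $a\ni s$ if its run contains $s$. The LP model is

$$\zeta\ge0\text{ is a unit flow from the states at boundary }0\text{ to those at boundary }T,\tag{7a}$$

$$A_aw^a\le b_a\zeta_a\quad\text{for all }a,\tag{7b}$$

$$(x_s,p_s,q_s,U_s,\phi_s)=\sum_{a\ni s}\big(m_a\zeta_a,\ m_ay^a_s,\ (1-m_a)y^a_s,\ U^a_s,\ \phi^a_s\big),\tag{7c}$$

$$u_s=\sum_{a:\,t_a=s}m_a\zeta_a,\qquad U_0=\sum_{a:\,t_a=1}\bar U_a\zeta_a.\tag{7d}$$

**Proposition 3:** System (7) is a convex hull model with $O(T^3N^2)=T^{O(\nu+1)}$ variables and constraints. For $\nu=0$ and integer data, its size is $O(T^3(C+1)^2)$.

**Proof:** Let $Y$ be the projection of (7). We prove the two inclusions.

*$Y\subseteq\operatorname{conv}X$:* The network is acyclic, so $\zeta$ is a convex combination of paths. If $\zeta_a>0$, then $w^a/\zeta_a\in\Pi_a$. Use this dispatch on every path through $a$, so that each path becomes a point of $X$.

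If $\zeta_a=0$, then (7b) forces $y^a=U^a=0$ and $\phi^a\ge0$. Thus (7c)–(7d) is the weighted average of the path schedules plus a nonnegative increment of $\phi$. This point lies in $\operatorname{conv}X$.

*$\operatorname{conv}X\subseteq Y$:* By Proposition 1, $Y$ contains every cell vertex with $\phi_t=f_{t,x_t}(y_t)$. Costs are affine on cells, so every point of $X$ is a convex combination of such points plus a nonnegative increment of $\phi$. The set $Y$ is convex and closed under these increments. (Q.E.D.)

For a given plant, the dependence on the horizon can be made linear.

**Proposition 4:** Fix the unit, $B$, $C$ and $\nu$. For integer data, there is a convex hull model of size $O(T)$, and (1) is solvable in $O(T)$ arithmetic operations. The constants depend on the fixed quantities.

**Proof:** Consider a block of a cell vertex, and its part between two consecutive checkpoints. If this part has at least two periods, the volume moves in one direction by at least $-y_t$ per period when pumping. When turbining, it moves by at least $y_t-l$ throughout, or by at least $h-y_t$ throughout.

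These quantities are nonnegative, and consecutive flows differ by exactly $V_m\ge1$. Any two consecutive periods therefore move the volume by at least 1, so the part has at most $2C+1$ periods. The whole block has at most $\ell=(\nu+1)(2C+1)$ periods.

The columns of $A$ in (4) thus have sums at most $\ell$. By Hadamard's inequality and Cramer's rule, all flows and volumes in a cycle have a common denominator at most $\ell^{\nu+1}$. Being bounded, they belong to a finite set independent of $T$.

Build a network with one layer per period. A node stores the mode, the number of periods until a switch is allowed, and a flow and a volume from this finite set. Constraints (1b)–(1h) and the costs involve only adjacent layers, so there are $O(T)$ arcs. Every path is feasible, and every cell vertex is a path.

Express $(x,u,p,q,U)$ as linear functions of a unit flow in this network, and bound $\phi_t$ below by the flow-weighted operating cost of layer $t$. The proof of Proposition 3 shows that this is a convex hull model. A shortest path solves (1). (Q.E.D.)

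### C. Lower Bounds for the Convex Hull Model

Fix any unit with $V:=V_1<h-l$, and put $\tau=\max\{\tau_0,\tau_1,1\}$. We treat two settings together:

- **(A)** The inflow is a fixed constant $r\in(l,h)$.
- **(B)** The inflow is zero except in a few periods of our choice.

Constants may depend on the unit and on $r$. The idea is that a block crossing a critical boundary carries a fractional flow from one reservoir cycle to the next. A chain of such blocks adds fractions.

Take $n\ge2$, positive integers $d_1,\dots,d_n$, sets $W_v\subseteq\{0,\dots,3d_v-1\}$ and a rational $\theta\in[0,3n]$. Consider the equation

$$\sum_{v=1}^n\frac{w_v}{d_v}=\theta,\qquad w_v\in W_v.\tag{8}$$

Represent a solution by the indicators of the events $w_v=w$, and let $K$ be the convex hull of these vectors.

**Proposition 5:** In either setting, there is an instance with $T=O(n^2\max_vd_v)$ such that a face of $\operatorname{conv}X$ projects onto $K$. In setting (B), it has $\nu\le3(n-1)$.

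**Proof:** We describe a family of schedules, determine when they are feasible, and show that the feasible ones form a face.

*1) Base flows.* In (A), choose $a$ with

$$\max\{l,r-V\}<a<\min\{r,h-V\},\qquad a+V/2\ne r.$$

Let $z$ be the endpoint of $[a,a+V]$ nearer to $r$, and write the other as $z+\sigma V$ with $\sigma=\pm1$. Then $0<\sigma(r-z)<V/2$. In (B), put $r=0$ and $\sigma=1$, and choose $z\in(l,h-V)$. In both cases $z$ and $z+\sigma V$ lie in $(l,h)$, and we may assume that $z$ avoids $l+V\mathbb Z$ and $h+V\mathbb Z$.

Choose $\rho\in(0,V/2)$ so that these properties persist for $z+\delta$ whenever $|\delta|\le\rho$.

Call $\sigma(y_t-r_t)$ the *gain* of a period. It is the increment of $G$, where $G=C-U$ if $\sigma=1$ and $G=U$ if $\sigma=-1$. The volume bounds read $0\le G\le C$. At inflow $r$ and for $|\delta|\le\rho$, the flow $z+\sigma V+\delta$ has positive gain. Together with the flow $z+\delta$, it has total gain at least some constant $\gamma>0$.

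Put $(e^+,e^-)=(h,l)$ if $\sigma=1$, and $(e^+,e^-)=(l,h)$ otherwise. For $e\in\{l,h\}$, the *stairs to $e$* are the points of $e+V\mathbb Z$ between $z$ and $e$, listed in order and ending at $e$. The first is within $V$ of every $z+\delta$. The *stairs from $e$* are the reverse sequence.

*2) Schedules.* Let $M=O(n)$ be an integer fixed in step 4. *Working leg* $v$ has inflow $r$, real parameters $\delta_v,\varepsilon_v$, and the following flows.

- (a) $Md_v$ pairs $(z+\sigma V+\delta_v,\ z+\delta_v)$.
- (b) The stairs to $l$.
- (c) $\tau$ idle periods, a *gate* of $3d_v$ periods, and $\tau$ periods at $l$. The first $w_v$ periods of the gate are idle, and the others are at $l$.
- (d) The flows $l,l+V,\dots$ not exceeding $e^+$, then $j_v$ *filler* periods at $e^+$, then the stairs from $e^+$.
- (e) $Md_v$ pairs $(z+\varepsilon_v,\ z+\sigma V+\varepsilon_v)$.

Let $\ell$ be the greatest length of a working leg without its filler. A *return leg* separates working legs $v$ and $v+1$.

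In (A), the return leg consists of $z+\varepsilon_v$, the stairs to $e^-$, $J$ periods at $e^-$, the stairs from $e^-$, and $z+\delta_{v+1}$. Define $-C$ as its total gain at $\varepsilon_v=\delta_{v+1}=0$, with the least $J\ge0$ for which $C\ge h\ell$.

In (B), put $C=h\ell$. The return leg consists of the two flows $z+\varepsilon_v$ and $z+\delta_{v+1}$, each with inflow $z+C/2$. It creates at most three critical boundaries.

In both settings, a return leg has total gain $-C+\sigma(\varepsilon_v+\delta_{v+1})$. All its gains are negative when $|\varepsilon_v|,|\delta_{v+1}|\le\rho$.

Let $\Gamma_v$ be the gain of working leg $v$ at $\delta_v=\varepsilon_v=w_v=0$. Each of its periods has gain in $[-h,h]$, and a filler period has a fixed positive gain. Take the largest $j_v\ge0$ with $\Gamma_v\le C$. Then $c_v:=\sigma(C-\Gamma_v)$ satisfies $|c_v|\le h$. Every leg has length $O(\ell)=O(n\max_vd_v)$.

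*3) Balance.* Require every working leg to start at $G=0$ and end at $G=C$. This is equivalent to

$$2Md_v(\delta_v+\varepsilon_v)=c_v+lw_v,\qquad\delta_{v+1}=-\varepsilon_v.$$

With $\delta_1=0$, these equations have the unique solution

$$\varepsilon_v=\frac1{2M}\sum_{i\le v}\frac{c_i+lw_i}{d_i}.\tag{9}$$

Prescribe $\varepsilon_n=\big(\sum_vc_v/d_v+l\theta\big)/(2M)$. The balance equations are then solvable exactly when (8) holds.

The actual horizon starts with part (c) of leg 1 and ends with part (c) of leg $n$. The omitted parts depend only on the prescribed $\delta_1$ and $\varepsilon_n$. They therefore determine two numbers $U_0,U_T$, which we impose as the end volumes.

*4) Feasibility.* Suppose that (8) holds. By (9), $|\delta_v|,|\varepsilon_v|\le2nh/M$. Parts (b)–(d) without filler have at most $\kappa d_v$ periods, for a constant $\kappa$. Choose

$$M=\big\lceil\max\{2nh/\rho,\ h(\kappa+1)/\gamma\}\big\rceil.$$

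All parameters then lie in $[-\rho,\rho]$, so the flow and ramp limits hold. The turbine starts and stops at flow $l$, and part (c) ensures the minimum run times.

On a return leg, $G$ decreases from $C$ to $0$. On a working leg, every prefix within part (a) has nonnegative gain. Every longer prefix has gain at least

$$\gamma Md_v-h\kappa d_v-h\ge0,$$

because filler periods and complete pairs have positive gain. Reading backward from part (e) shows in the same way that every suffix has nonnegative gain. A prefix and its complementary suffix have total gain $C$, so $0\le G\le C$ throughout.

These volume estimates also hold for the real values $w_v=\theta d_v/n$, with gate flows in $[0,l]$ of total $l(3d_v-w_v)$. Hence $U_0,U_T\in[0,C]$ even when (8) has no solution.

*5) Face.* The following inequalities are valid for $X$:

$$0\le x_t\le1,\quad u_t\ge0,\quad lx_t\le p_t\le hx_t,\quad q_t\le0,\quad0\le U_t\le C,$$

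$$\pm(p_t-p_{t-1})\le V+h(2-x_t-x_{t-1}),\qquad\sum_{s=t}^ku_s\ge x_k-x_{t-1}.\tag{10}$$

By making suitable ones tight, impose the following conditions:

- The modes are as prescribed outside the gates and in the last period of each gate.
- Gate $v$ contains exactly one start-up, at a position in $W_v+1$.
- All $q_t$ vanish, and $p_t=lx_t$ in the gates.
- All prescribed flows $l,h$ and all prescribed steps $\pm V$ occur. These include the steps between working and return legs.
- The volumes at the ends of the legs are as prescribed.

The schedules on this face are exactly the feasible schedules of step 2 that have $w_v\in W_v$ and satisfy the balance equations. By steps 3 and 4, they correspond to the solutions of (8). Their start-up variables in the gates are the indicators defining $K$. (Q.E.D.)

We next encode labelings of a graph by (8), using prime denominators as in [10]. Let $H$ have $n$ vertices, edge set $E$ and maximum degree three. Edges take labels in $\{0,\dots,R-1\}$, and each vertex has a list of allowed labelings of its incident edges.

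Orient the edges and give them distinct primes $\pi_e\ge R$, polynomially bounded in $n+R$. For an allowed labeling $\alpha$ at $v$, put

$$d_v=\prod_{e\ni v}\pi_e,\qquad w_v(\alpha)=d_v\Big(\sum_{e\text{ leaving }v}\frac{\alpha_e}{\pi_e}+\sum_{e\text{ entering }v}\frac{R-1-\alpha_e}{\pi_e}\Big).\tag{11}$$

This integer lies in $[0,3d_v)$, and its residues modulo the primes determine $\alpha$. Let $W_v$ be the set of these integers, and let $\theta=\sum_e(R-1)/\pi_e$.

Equation (8) becomes $\sum_e\Delta_e/\pi_e=0$, where $\Delta_e$ is the difference between the labels chosen at the two ends of $e$. Clearing denominators shows that $\pi_e$ divides $\Delta_e$. Since $|\Delta_e|<\pi_e$, all $\Delta_e$ vanish. Thus the solutions of (8) are precisely the labelings of $E$ allowed at every vertex.

Two published results are needed. For $F:\{\pm1\}^E\to\mathbb R_{\ge0}$, let $\deg F$ be its multilinear degree. Let $\deg_+F$ be the least $D$ such that $F$ is a sum of nonnegative functions of at most $D$ coordinates each.

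- **Lifting [11, Theorem 1.7].** There are constants $c_1,c_2>0$ and, for each power of two $R$, a map $\psi:\{0,\dots,R-1\}^2\to\{\pm1\}$ with the following property. If $F\ge0$ has mean 1 and $R\ge|E|^{c_2}$, then the matrix with entries $F\big((\psi(\alpha_e,\beta_e))_{e\in E}\big)$, indexed by $\alpha$ and $\beta$, has nonnegative rank at least $R^{c_1(\deg_+(F+1/|E|)-8\deg F)}$.
- **Factorization [14].** Suppose that a polytope is the projection of a linear system with $s$ inequalities. Then any matrix of values of nonnegative affine functions at its points has nonnegative rank at most $s+1$.

**Proposition 6:** For every unit with $V_1<h-l$, there are constants $c,c',\nu_0>0$ with the following property. For all $\nu\ge\nu_0$ and $T\ge\nu^{c'}$, there are reservoir data and inflows with at most $\nu$ critical boundaries for which every convex hull model has at least $T^{c\nu}$ inequalities.

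**Proof:** Write $\partial Z$ for the set of edges leaving a vertex set $Z$. By [15], there is $c_0>0$ such that, for all large even $n$, some cubic graph on $n$ vertices satisfies $|\partial Z|\ge c_0|Z|$ whenever $|Z|\le n/2$. Apply (11) to this graph with all labelings allowed.

Choose signs $s_v$ with product $-1$, and put $\chi_A(\xi)=\prod_{e\in A}\xi_e$. The function

$$\Phi(\xi)=\sum_v\tfrac12\big(1-s_v\chi_{\partial\{v\}}(\xi)\big)$$

counts the violated equations $\chi_{\partial\{v\}}=s_v$. Their product reads $1=-1$, so $\Phi\ge1$. Hence $F=(\Phi-1)/(n/2-1)$ is nonnegative, with mean 1 and degree 3.

We bound $\deg_+$ by the argument of [13]. Define a linear functional $\mathcal E$ by $\mathcal E\chi_{\partial Z}=\prod_{v\in Z}s_v$ for $|Z|<n/2$, and $\mathcal E\chi_A=0$ for all other $A$. It is well defined because the graph is connected. We have $\mathcal E1=1$ and $\mathcal E\Phi=0$, so

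$$\mathcal E(F+1/|E|)=-\frac1{n/2-1}+\frac2{3n}<0.$$

Now let $|A|<c_0n/4$. Every $Z$ with $|Z|<n/2$ and $\partial Z\subseteq A$ has $|Z|<n/4$. These sets therefore form a group under symmetric difference. For any $\eta\in\{\pm1\}^A$,

$$\mathcal E\,\mathbf 1[\xi_A=\eta]=2^{-|A|}\sum_Z\chi_{\partial Z}(\eta)\prod_{v\in Z}s_v\ge0,$$

since this is the sum of a character over that group. Thus $\mathcal E$ is nonnegative on every nonnegative function of fewer than $c_0n/4$ coordinates. It follows that $\deg_+(F+1/|E|)\ge c_0n/4$.

For fixed $\beta$, the value $F((\psi(\alpha_e,\beta_e))_e)$ is a constant plus a sum of functions of the labelings at single vertices. It is therefore a nonnegative affine function on $K$. By the two quoted results, every formulation of $K$ has

$$R^{\Omega(n)}\tag{12}$$

inequalities, provided that $R\ge\max\{n,|E|^{c_2}\}$ is a power of two. Taking a face and projecting adds no inequalities, so (12) also holds for the instance of Proposition 5. Its horizon is at most $R^{c_3}$ for a constant $c_3$.

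Use setting (B), with $n$ the largest even integer at most $\nu/3$. Let $R$ be the largest power of two with $R^{c_3}\le T$. This $R$ is admissible when $c'$ is large enough. Extend the horizon to $T$ by initial idle periods without inflow. Then (12) is $T^{\Omega(\nu)}$. (Q.E.D.)

**Proposition 7:** Fix a unit and a constant inflow $r\ge0$. Let the horizon, capacity, end volumes and costs be the input.

i) If $r\le l$, or $r\ge h$, or $V_1\ge h-l$, then (1) is solvable in polynomial time and has a polynomial-size convex hull model.

ii) Otherwise, (1) is strongly NP-hard for linear objectives with time-dependent coefficients. Moreover, for some $c>0$ and infinitely many $T$, there are instances whose convex hull models all have at least $2^{T^c}$ inequalities.

**Proof:** In case i), $\nu=0$, so Propositions 2 and 3 apply.

In case ii), use setting (A). Taking the least admissible $R$ in (12) gives $T=n^{O(1)}$ and at least $2^{\Omega(n)}$ inequalities.

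For hardness, recall that satisfiability is NP-complete with at most three literals per clause and three occurrences per variable [16]. Apply (11) with $R=2$ to the incidence graph. A variable vertex allows equal labels, and a clause vertex allows its satisfying labels. Then (8) is solvable exactly when the formula is satisfiable.

Two paddings keep the numbers small. First, for every edge add a term with denominator $\pi_e$ and the single allowed value $\pi_e-1$, and replace $\theta$ by $|E|$. Second, add terms with the single allowed value 0 until each denominator $d$ occurs a multiple of $d$ times. Solvability is unchanged, and the number of terms stays polynomial.

Now carry out the construction of Proposition 5, which takes polynomial time. The $c_v$ have a fixed common denominator and depend on $v$ only through $d_v$. Hence $\sum_vc_v/d_v+l\theta$ has a bounded denominator, and so does $U_T$. All data are thus polynomially bounded multiples of one fixed rational number.

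Minimize the sum of the slacks of the inequalities (10) that were made tight. After eliminating $U_t$ by (1g), this is an objective of the form (1a), up to a constant, with polynomially bounded coefficients. A feasible schedule with total slack zero exists exactly when (8) is solvable. (Q.E.D.)

**Discussions:**

i) *Other mode structures:* Proposition 1 fixes the modes first, and outside turbining it needs only $y_t\le0$ and flow limits in $B$. It therefore also holds with a separate offline mode and a positive minimum pumping rate. Adding this mode and a minimum-time counter to the states extends Propositions 2 and 3. This covers the model of [9] under our assumptions on limits, costs and inflow, with constant conversion coefficients and no hydraulic short circuit.

ii) *General convex costs:* Some restriction on the costs is necessary unless P = NP. Take $Q=0$, no inflow, $\tau_m=1$, inactive limits (1d)–(1e), and the sole cost $f_{t,1}(y)=|y-a_t|$ with $a_t\in[l,h]$. For fixed end volumes, cost zero is attainable exactly when a subset of the $a_t$ sums to $U_0-U_T$.

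iii) *Size:* For arbitrary rational data, the exponent is large and has not been optimized. With linear costs, no inflow and $\nu=0$, (5) gives $N=O(T^{11})$. For $\nu=0$ and integer data, the ordinary integer grid at mode changes already has no discretization error.

## IV. Case Study

Both examples can be checked by hand. No computational speedup is claimed.

### A. Averaged Reservoir Balance Is Not Exact

Take $T=8$, $l=h=1$, $Q=2$, $C=3$ and $\tau_0=\tau_1=1$. There is no inflow, the limits (1d)–(1e) are inactive, and the end volumes are free. A turbine start costs 1, a stop is free, and the prices per unit of release are

$$(2,2,2,0,2,0,2,0).$$

A revenue above 8 requires turbining in periods 1, 2, 3, 5 and 7. Then $U_3=0$, so $x_4=0$ and $U_4\le2$, which forces $x_6=0$. The schedule has three starts and profit at most $10-3=7$. Any other profitable schedule earns at most $8-1=7$.

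The LP (13) of [1] gives each run its own volumes. Its constraints (13v)–(13y) equate only the weighted totals at mode changes. It therefore admits the point in Table I, where the downstream volume is 3 minus the volume shown.

TABLE I. A feasible point of the averaged model

| Run | Mode | Weight | Volume |
|---|---|---|---|
| [1,3] | turbining | 1 | 3 → 0 |
| [4,4] | pumping | 1 | 0 → 2 |
| [5,7] | turbining | 1/2 | 3 → 0 |
| [5,5] | turbining | 1/2 | 1 → 0 |
| [6,6] | pumping | 1/2 | 0 → 1 |
| [7,7] | turbining | 1/2 | 1 → 0 |
| [8,8] | idle | 1 | 0 → 0 |

The balance at boundary 4 holds because $2=\tfrac12\cdot3+\tfrac12\cdot1$. The profit is $10-2.5=7.5>7$, so Proposition 2 of [1] does not hold in general. Model (7) excludes this point, since volumes 1, 2 and 3 are different states.

### B. Flows Within a Run Can Be Fractional

Take $T=2$, $l=1$, $h=S_1=D_1=3$, $V_1=1$, $C=U_0=4$, $U_2=0$, no inflow and prices $(0,1)$. Both periods must be turbining. The optimum is $y=(1.5,2.5)$, whereas integer flows earn at most 2. Thus integer data justify an integer grid at the ends of runs, as in Proposition 1, but not in every period.

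## V. Conclusion

For time-invariant unit limits and a bounded set of cost breakpoints, the PSU-1UC has an exact DP and a convex hull model of size $T^{O(\nu+1)}$. This gives a correct polynomial-size hull for the piecewise-linear setting of [1] and extends it to inflows up to the minimum turbine flow. When the turbine ramp limit is below the flow range, the linear growth of the exponent in $\nu$ is unavoidable over long horizons. For such units, a constant inflow strictly between the flow limits also makes linear optimization strongly NP-hard. The best exponent for $\nu=0$ and arbitrary rational data remains open.
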